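# TIMESTEP WEIGHTING AND BAYES PARTITIONS: A UNIVERSAL RISK FLOOR AND PRODUCT RIGIDITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Gaussian model, a timestep-weighted diffusion classifier is a nearest-centroid rule for a metric $B$. Recent work identifies the metrics that preserve the Bayes regions, but bounds the cost of the others only through unevaluated constants that depend on the instance. We prove a quantitative form of that characterisation, uniform over all configurations of class means. If the means span $k$ dimensions, the excess risk is at least $Q(B)/(1800(2k+3)^2\|B\|^2)$, where $Q$ is an explicit quadratic form supported on the Bayes boundaries. The constant does not depend on the ambient dimension, the number of classes, or their separation, and the order $k^{-2}$ is optimal. We also bound the ratio of excess risk to $Q$ from above, by a power of the condition number whose exponent has optimal order. Finally, a metric preserves the Bayes regions exactly when the means form a Cartesian product over its eigenspaces.

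## 1 INTRODUCTION

A diffusion classifier pools class-conditional denoising losses over noise levels and returns the label with the smallest total (Li et al., 2023; Clark & Jaini, 2023). Anonymous (2026), cited below as [A], studies this rule for Gaussian classes with correct means and a misspecified shared covariance. Each weighting then induces a metric. Theorem 1 of [A] shows that a metric preserves the Bayes regions if and only if every facet normal of the Bayes partition is one of its eigenvectors. Outside low-dimensional cases, no weighting achieves this for generic covariances.

Since exact preservation usually fails, one needs to know what failure costs. Theorem 6 of [A] gives a quadratic law for fixed means and a fixed compact family of metrics. Its constants come from compactness arguments. That paper explicitly makes no claim to a universal constant, a numerical risk value, or a rate as the means vary.

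The difficulty is that Voronoi diagrams degenerate. Cells can be thin, neighbouring facets can be almost parallel, and an arbitrarily small change of metric can create or destroy facets. We show that these degeneracies do not affect the comparison between the risk and its second variation.

**Contributions.**

1. **A universal risk floor.** Theorem 1 bounds the excess risk of every symmetric $B$ from below, and that of every positive-definite $B$ from both sides, with explicit constants. Theorem 1 of [A] is the case of zero excess risk.
2. **Optimal orders.** Proposition 2 shows that neither the factor $k^{-2}$ nor the order of the upper exponent can be improved.
3. **Structure and certificates.** Theorem 3 describes the preserving metrics without reference to facets. Corollary 4 obtains a risk floor for all weightings, including signed ones, from one eigenvalue.

## 2 RELATED WORK

**Excess risk in discriminant analysis.** For two Gaussian classes, Girard (2009, Theorem 5.1) bounds the excess risk on both sides through the angle between the fitted and optimal normals. Bing & Wegkamp (2022) give multiclass convergence rates for estimated rules. In multiclass learning under Gaussian marginals, the guarantees of Diakonikolas et al. (2026) that are linear in the optimal error assume, beyond three classes, bounds on boundary masses and angles. We impose no regularity of this kind. The closest work is [A]. The model and the form $Q$ are taken from it, where $Q$ appears as a local second-order term (Proposition 11).

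**Identifiability and stability of diagrams.** Van der Jagt et al. (2026) determine which generators in general position give the same Laguerre tessellation. Kitagawa et al. (2016) and Bansil & Kitagawa (2020) study such diagrams quantitatively when additive weights vary under a fixed cost. Here the metric varies. Theorem 3 is a finite-set counterpart of the orthogonal decomposition of lattices (Kneser, 1954).

**Classical ingredients.** We use coordinates in which Voronoi cells have fixed normals and offsets linear in the metric. These come from Voronoi's reduction theory (Schürmann, 2009). The triangle identity in Lemma 6 is the cotangent formula for Dirichlet energy (see Pinkall & Polthier, 1993). Comparing a function with its Hessian on a neighbourhood of universal size follows the idea of self-concordance (Nesterov & Nemirovskii, 1994).

## 3 PROBLEM SETUP: EXCESS RISK AND FACET ENERGY

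**Model and assumptions.** There are $C\ge2$ equally likely classes. After whitening, class $i$ has law $\mathcal N(\mu_i,I_d)$, and the means are distinct. Put $p_i(z)=C^{-1}(2\pi)^{-d/2}e^{-|z-\mu_i|^2/2}$. For symmetric $B$, let
$$a_i^B(z)=\tfrac12(z-\mu_i)^\top B(z-\mu_i),$$
and let $h_B(z)$ be the least index minimising $a_i^B(z)$. The Bayes rule is $h_I$, so the excess 0–1 risk is
$$\mathcal X(B)=\int\big(p_{h_I(z)}(z)-p_{h_B(z)}(z)\big)\,dz .$$
The nearest mean is almost everywhere unique. Hence $\mathcal X(B)=0$ exactly when $h_B=h_I$ almost everywhere, that is, when $B$ is *Bayes-preserving*.

With true covariance $\Sigma_p$, model covariance $\Sigma_q$ and noise scales $\sigma_t$, a weighting $w$ induces the metric ([A], Section 5)
$$B_w=\Sigma_p^{1/2}\Big(\sum_t w_t\sigma_t^2(\Sigma_q+\sigma_t^2I)^{-2}\Big)\Sigma_p^{1/2}.$$

**Facet energy.** Write $\delta_{ij}=\mu_j-\mu_i$ and $s_{ij}=(\mu_i+\mu_j)/2$. Then
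$$a_i^B(y)-a_j^B(y)=\delta_{ij}^\top B(y-s_{ij}).\tag{1}$$
Let $S$ be the span of the $\delta_{ij}$, let $P$ be the orthogonal projection onto $S$, and put $k=\dim S$ and $D=\max|\delta_{ij}|$. Let $F_{ij}$ be the intersection of the closed Euclidean Voronoi cells of $\mu_i$ and $\mu_j$. The pair is *active* if $\dim F_{ij}=d-1$. Using $(d-1)$-dimensional measure, define
$$Q(B)=\frac12\sum_{i<j}\frac1{|\delta_{ij}|}\int_{F_{ij}}p_i(y)\,\big[\delta_{ij}^\top B(y-s_{ij})\big]^2\,dy.\tag{2}$$
This form is positive semidefinite, and $Q(B+\alpha I)=Q(B)$. Both $Q(B)$ and $h_B$ depend on $B$ only through $BP$. An active term vanishes exactly when $B\delta_{ij}$ is a multiple of $\delta_{ij}$. Thus $\ker Q$ is the space $\mathfrak E$ of [A]. Throughout, $\|\cdot\|$ is the operator norm.

## 4 QUANTITATIVE GAUSSIAN GEOMETRY

### 4.1 What does a non-preserving metric cost?

**Theorem 1 (Uniform risk law).** *The following hold for every $d$, every $C$ and every set of distinct means.*

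*(a) If $B$ is symmetric and $BP\ne0$, then*
$$\mathcal X(B)\ \ge\ \frac{Q(B)}{1800\,(2k+3)^2\,\|BP\|^2}.$$

*(b) If $I\preceq B\preceq\kappa I$, then, with $\nu=11k+13+D^2/8$,*
$$e^{-\nu(\kappa-1)}\,Q(B)\ \le\ \mathcal X(B)\ \le\ \kappa^{\nu}\,Q(B).$$

*Proof outline.* Along the segment from $I$ to $B$, the risk accumulates on the moving facets. The terms caused by facets growing and shrinking combine, one triangle at a time, into squares. A dilation identity bounds their total. Together with a product inequality for $Q$, this gives (b), and it gives (a) for the part of $Q$ carried by short edges. Long edges are handled by following rays from a facet to a mean. Appendices A–C contain the full proof. □

Every $B\succ0$ can be rescaled to satisfy the hypothesis of (b). Therefore $B$ is Bayes-preserving if and only if $Q(B)=0$, which recovers Theorem 1 of [A]. Part (b) also shows that $Q$ approximates the excess risk to relative error $O(\nu(\kappa-1))$ whenever $\kappa-1\le1/\nu$, however degenerate the diagram is.

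Because its constant does not involve $D$, part (a) extends beyond Gaussian noise. Suppose the noise is $\sqrt V Z$, with $Z$ standard Gaussian and $V>0$ independent of $Z$ and of the class. Student noise is an example. The Bayes rule is still $h_I$. Conditioning on $V$ gives (a), with $Q$ replaced by the expectation of (2) for the means $\mu_i/\sqrt V$.

**Proposition 2 (Optimal orders).**

*(i) For each $k\ge4$, there are means and $B\succ0$ with $\|BP\|=1$ and $0<\mathcal X(B)\le400\,Q(B)/k^2$.*

*(ii) There are instances with $\kappa=2$, $D\le1$ and $\mathcal X(B)/Q(B)\ge(3/2)^{k-o(k)}$ as $k\to\infty$.*

*(iii) There are instances with $\kappa=2$, $k=1$ and $\log(\mathcal X(B)/Q(B))\sim D^2/80$ as $D\to\infty$.*

Appendix D gives the constructions. Thus the best constant in (a) has order exactly $k^{-2}$, and the best upper exponent in (b) has order exactly $k+D^2$.

### 4.2 Which configurations admit preserving metrics?

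**Theorem 3 (Product rigidity).** *Let $X$ be the set of means, and let $B\succ0$ have spectral projections $P_1,\dots,P_r$. Then $B$ is Bayes-preserving if and only if*
$$X=\{x_1+\dots+x_r:\ x_a\in P_aX\}.$$
*In particular, if $C$ is prime or the means are affinely independent, then $B$ is Bayes-preserving if and only if $BP=\alpha P$ for some $\alpha>0$.*

*Proof.* If $X$ is such a product, both rules choose the nearest point separately in each factor, so they agree almost everywhere.

Conversely, let $B$ be Bayes-preserving. By Theorem 1, every active $\delta_{ij}$ lies in an eigenspace of $B$. Hence $Q(P_a+I/N)=0$ for all $a$ and all integers $N\ge1$, and these metrics are Bayes-preserving too. Letting $N\to\infty$ shows that, for almost every $z$ and every $a$, the point $P_a\mu_{h_I(z)}$ is a nearest point of $P_aX$ to $P_az$. Given $x_a\in P_aX$, choose such a $z$ sufficiently close to $\sum_a x_a$. Then $\mu_{h_I(z)}=\sum_a x_a$, so this sum belongs to $X$.

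A product with two non-singleton factors has composite size and contains a rectangle. If only one factor is not a singleton, then $S$ lies in a single eigenspace. □

Apply the theorem to a metric with distinct scales on the blocks $S_1,\dots,S_m$ of [A] and on $S^\perp$. It gives $C=C_1\cdots C_m$ with $C_a\ge\dim S_a+1$. Ten classes therefore allow at most two blocks, and 37 classes allow only one.

### 4.3 Risk floors for timestep weighting

**Corollary 4 (Eigenvalue certificates).** *Put $\gamma_k=1/(1800(2k+3)^2)$.*

*(i) Let $\mathcal L$ be the linear span of the metrics $B_w$, and let*
$$\lambda_\star=\min\{Q(B):B\in\mathcal L,\ \|BP\|_F=1\}.$$
*Every real weighting with $B_wP\ne0$ satisfies $\mathcal X(B_w)\ge\gamma_k\lambda_\star$.*

*(ii) Let $d\ge2$, and let $q_{\min}$ be the least eigenvalue of $Q$ on $\mathfrak E^\perp$. Every $B\succ0$ satisfies*
$$\mathcal X(B)\ge\gamma_k\,q_{\min}\operatorname{dist}_F(B,\mathfrak E)^2/\|B\|^2 .$$

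*Proof.* Use Theorem 1(a), together with $\|BP\|\le\|BP\|_F$ for (i) and $\|BP\|\le\|B\|$ for (ii). □

The number $\lambda_\star$ is the least eigenvalue of $Q$ on the space $\mathcal LP$. It is positive when $\mathcal L\cap\mathfrak E=\{0\}$, which holds for generic covariances if $k\ge2$ and $d\ge3$ ([A], Corollary 2 and Theorem 14).

Part (ii) removes compactness from the lower bound of Theorem 6 of [A]. On the slice $\operatorname{tr}B=d$ it gives the floor $\gamma_kq_{\min}\delta_\star^2/d^2$, where $\delta_\star$ is the distance in Theorem 5 of [A]. The coefficient depends only on the whitened means.

## 5 CONCLUSION AND LIMITATIONS

The second variation of the risk at the Bayes metric gives a global lower bound on excess risk. The worst-case loss in this bound has order $k^2$, and exact preservation is equivalent to a product structure of the means.

We retain equal priors, correct means and class-shared covariances, and we make no claim about trained denoisers. The numerical constants are not optimised. The examples for the dependence on $k$ use $2^k+1$ classes, so a better dependence may hold when there are few classes.

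## REFERENCES

[A] Anonymous. Timestep weighting in frozen diffusion classifiers: global partitions and pointwise reachability. Submission to ICLR 2027, 2026.

M. Bansil and J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. arXiv:2002.02022, 2020.

X. Bing and M. Wegkamp. Optimal discriminant analysis in high-dimensional latent factor models. arXiv:2210.12862, 2022.

K. Clark and P. Jaini. Text-to-image diffusion models are zero shot classifiers. *NeurIPS*, 2023.

I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

R. Girard. Fast rate of convergence in high dimensional linear discriminant analysis. arXiv:0909.2191, 2009.

J. Kitagawa, Q. Mérigot, and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. arXiv:1603.05579, 2016.

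M. Kneser. Zur Theorie der Kristallgitter. *Mathematische Annalen*, 127, 1954.

A. C. Li, M. Prabhudesai, S. Duggal, E. Brown, and D. Pathak. Your diffusion model is secretly a zero-shot classifier. *ICCV*, 2023.

Y. Nesterov and A. Nemirovskii. *Interior-point polynomial algorithms in convex programming*. SIAM, 1994.

U. Pinkall and K. Polthier. Computing discrete minimal surfaces and their conjugates. *Experimental Mathematics*, 2, 1993.

A. Schürmann. *Computational geometry of positive definite quadratic forms*. AMS, 2009.

T. van der Jagt, G. Jongbloed, and M. Vittorietti. Inverting Poisson-Laguerre tessellations. arXiv:2606.02065, 2026.

## A REDUCTIONS

We derive Theorem 1 from the following statement, which Appendices B and C prove.

**Proposition 5.** *Let the means lie in $\mathbb R^n$ with $n\ge3$, and let $I\preceq G\preceq\kappa I$. Then*
$$e^{-(\kappa-1)(5n+7+(n+1)/2+D^2/8)}\,Q(G)\le\mathcal X(G)\le\kappa^{5n+8+D^2/8}\,Q(G).\tag{3}$$
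*If $\kappa=2$, then also*
$$Q(G)\le224\,(n+2)^2\,\mathcal X(G).\tag{4}$$

**Removing the ambient dimension.** Let $I\preceq G\preceq\kappa I$ on $\mathbb R^d$. Translate the means into $S$ and put $W=S+GS$, so that $\dim W\le2k$. The compression of $G$ to $W$ has the same spectral bounds and agrees with $G$ on $S$. By (1), the Gaussian coordinates in $W^\perp$ integrate out of both $\mathcal X$ and $Q$. For the same reason, we may add coordinates on which the metric is the identity. So Proposition 5 applies with $n=2k+1$, and (3) gives Theorem 1(b).

**Removing the condition number.** Normalise $\|BP\|=1$ and put $B'=PB+(I-P)BP$. This matrix is symmetric and satisfies $B'P=BP$. Its two summands have orthogonal ranges, so $\|B'\|\le\sqrt2$. Hence
$$G=\tfrac32I+B'/\sqrt8$$
satisfies $I\preceq G\preceq2I$ and $Q(G)=Q(B)/8$.

At any $z$, let $j=h_G(z)$ and $l=h_B(z)$. Then $a_j^G\le a_l^G$ and $a_l^{B'}\le a_j^{B'}$, which give $a_j^I\le a_l^I$. Thus $\mathcal X(B)\ge\mathcal X(G)$. Now (4) gives Theorem 1(a), since $8\cdot224<1800$.

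**General position.** For fixed $G\succ0$, both $\mathcal X(G)$ and $Q(G)$ are continuous functions of the distinct means. For $\mathcal X$, this follows from dominated convergence because ties are null.

For $Q$, write each integral in (2) as an expectation over $y=s_{ij}+u$, where $u$ is the projection of a standard Gaussian vector onto $\delta_{ij}^\perp$. Each event $a_l^I(y)=a_i^I(y)$ with $l\ne i,j$ has probability zero, since the two bisectors involved are distinct. Dominated convergence applies again.

It therefore suffices to prove Proposition 5 when no three means are collinear and no four are coplanar. We assume this in Appendices B and C.

## B FACET AND RIDGE FORMS

### B.1 Coordinates with fixed normals

Fix $G\succ0$. Let $F_{ij}(G)$ and $F_{ijl}(G)$ be the intersections of two and of three closed cells for the metric $G$. For a pair $i,j$, abbreviate $\delta=\delta_{ij}$, and for $l\ne i,j$ put
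$$w_l=\mu_l-s_{ij},\qquad c_{ij,l}(A)=\tfrac12(\mu_l-\mu_i)^\top A(\mu_l-\mu_j).$$
Expanding the squares gives, for symmetric $A$,
$$a_l^A(y)-\tfrac12\big(a_i^A(y)+a_j^A(y)\big)=c_{ij,l}(A)-w_l^\top A(y-s_{ij}).\tag{5}$$
In the coordinate $u=G(y-s_{ij})$, the facet $F_{ij}(G)$ therefore becomes
$$U_{ij}(G)=\{u\in\delta^\perp:\ w_l^\top u\le c_{ij,l}(G)\ \text{ for all }l\ne i,j\}.$$
On this facet, and for symmetric $K$ commuting with $G$, define
$$\psi=\min_l a_l^G(y)=\tfrac12u^\top G^{-1}u+\tfrac18\delta^\top G\delta,\qquad \beta_{ij}^K=\delta^\top Ku=a_i^{KG}(y)-a_j^{KG}(y).$$
For $\lambda>0$, let $\omega$ be the measure on the disjoint union of the $U_{ij}(G)$, $i<j$, with density $|\delta_{ij}|^{-1}e^{-\lambda\psi}$. The *facet form* is
$$M_{G,\lambda}(K,L)=\int\beta^K\beta^L\,d\omega,\qquad M_{G,\lambda}(K)=M_{G,\lambda}(K,K).$$
With $c_0=C^{-1}(2\pi)^{-n/2}$, we have $2Q=c_0M_{I,1}$.

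**Boundary terms.** Let $|\triangle_{ijl}|$ be the area of the triangle $\mu_i\mu_j\mu_l$. The projection of $w_l$ onto $\delta^\perp$ has length $2|\triangle_{ijl}|/|\delta|$. By general position, these projections are nonzero and pairwise non-parallel.

Let $f$ be a function and $Y$ a vector field tangent to $\delta^\perp$, each a polynomial times a Gaussian. The integral of $f$ over $U_{ij}$ is then $C^1$ in the offsets, and
$$\frac{\partial}{\partial c_{ij,l}}\,\frac1{|\delta|}\int_{U_{ij}}f=\frac1{2|\triangle_{ijl}|}\int_{\text{face }l}f,\qquad \frac1{|\delta|}\int_{U_{ij}}\operatorname{div}Y=\sum_l\frac1{2|\triangle_{ijl}|}\int_{\text{face }l}w_l^\top Y.\tag{6}$$
Face $l$ is a translate of $GF_{ijl}(G)$. The three edges of a triangle thus produce integrals over the same ridge, with the same prefactor and the same $\psi$. We collect them in the *ridge form*
$$T_A(K,L)=\sum_{i<j<l}\frac1{2|\triangle_{ijl}|}\int_{GF_{ijl}(G)}e^{-\lambda\psi}\sum_{\rm cyc}c_{ij,l}(A)\,\beta_{ij}^K\beta_{ij}^L .$$
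The inner sum runs over cyclic permutations of $(i,j,l)$. At the point $Gy$, the integrand is evaluated at $y$.

**Lemma 6 (Ridge positivity).** *If $A\succeq0$, then $T_A(K,K)\ge0$. Moreover,*
$$T_G(K,K)=\int\big(n+1-\lambda u^\top G^{-1}u\big)(\beta^K)^2\,d\omega.\tag{7}$$

*Proof.* At a ridge point, put $b_i=a_i^{KG}(y)$. Put $e_i=\mu_l-\mu_j$, and define $e_j,e_l$ cyclically. Then $e_i+e_j+e_l=0$ and $2c_{ij,l}(A)=-e_i^\top Ae_j$. Consequently
$$2\sum_{\rm cyc}c_{ij,l}(A)(b_i-b_j)^2=\xi^\top A\xi\ge0,\qquad \xi=b_ie_i+b_je_j+b_le_l .$$
For (7), apply (6) to $Y=(\beta^K)^2e^{-\lambda\psi}u$. The hyperplane has dimension $n-1$, the factor $(\beta^K)^2$ is homogeneous of degree two, and $w_l^\top u=c_{ij,l}(G)$ on face $l$. □

### B.2 Changing the metric

From now on, let $0\preceq H\preceq\eta I$ and put
$$G_t=I+tH,\qquad \kappa_t=1+t\eta,\qquad \tau_t=\eta/\kappa_t=(\log\kappa_t)',\qquad K_t=HG_t^{-1}.$$
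Then $H\preceq\tau_tG_t$ and $0\preceq K_t\preceq\tau_tI$.

**Lemma 7 (Comparison of diagrams).** *If $K$ is symmetric and commutes with $H$, and $\lambda_0>0$, then*
$$M_{I,\lambda_0}(K)\le M_{G_t,\lambda_0/\kappa_t}(K)\le\kappa_t^{\,n+1+\lambda_0D^2/8}\,M_{I,\lambda_0}(K).$$

*Proof.* Put $\lambda=\lambda_0/\kappa_t$ and $E(t)=M_{G_t,\lambda}(K)$, and drop the subscript $t$. At fixed $u$, the function $\beta^K$ does not depend on $t$. The offsets move at rates $c_{ij,l}(H)$. By (6),
$$E'=T_H(K,K)+\int g\,(\beta^K)^2d\omega,$$
where
$$g=-\partial_t(\lambda\psi)=\tfrac\lambda2u^\top G^{-1}(\tau G+H)G^{-1}u+\tfrac\lambda8\delta^\top(\tau G-H)\delta .$$
Since $0\preceq H\preceq\tau G$ and $\lambda G\preceq\lambda_0I$,
$$0\le g\le\tau\big(\lambda u^\top G^{-1}u+\lambda_0D^2/8\big).$$
Lemma 6 gives $0\le T_H(K,K)\le\tau T_G(K,K)$. Adding these bounds and using (7) cancels the terms in $u$. Hence $0\le E'\le\tau(n+1+\lambda_0D^2/8)E$, and integration finishes the proof. □

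### B.3 A product inequality

Fix $G=I$ and $\lambda>0$. Write $M=M_{I,\lambda}$ and $[K]=M(K)^{1/2}$. This is a seminorm on symmetric matrices, and $[I]=0$.

**Lemma 8 (Product inequality).** *Commuting symmetric matrices $A,K$ satisfy*
$$[AK]\le(2n+\tfrac52)\big(\|A\|\,[K]+\|K\|\,[A]\big).\tag{8}$$
*Consequently,*
$$\kappa_t^{-(4n+7)}M(H)\le M(K_t)\le\kappa_t^{\,4n+7}M(H).\tag{9}$$

*Proof.* *A bounded auxiliary form.* Put
$$N_A(K,L)=T_A(K,L)+\int(\lambda u^\top Au-\operatorname{tr}A)\,\beta^K\beta^L\,d\omega .$$
By Lemma 6, the linear functional $A\mapsto N_A(K,K)+[K]^2\operatorname{tr}A$ is nonnegative on $A\succeq0$ and equals $(n+1)[K]^2$ at $A=I$. With $c=2n+1$, this gives $|N_A(K,K)|\le c\|A\|[K]^2$. By polarisation,
$$|N_A(K,L)|\le c\,\|A\|\,[K]\,[L].\tag{10}$$

*An exchange identity.* We claim that commuting symmetric $A,K,L$ satisfy
$$M(L,AK)-M(A,KL)=N_A(K,L)-N_L(K,A).\tag{11}$$
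Take $Y=\beta^K(\beta^LAu-\beta^ALu)e^{-\lambda\psi}$. This formula gives $\delta^\top Y=0$ for all $u\in\mathbb R^n$. So $Y$ is tangent to $\delta^\perp$, and its tangential divergence equals its full divergence:
$$e^{\lambda\psi}\operatorname{div}Y=\beta^L\beta^{AK}-\beta^A\beta^{KL}-(\lambda u^\top Au-\operatorname{tr}A)\beta^K\beta^L+(\lambda u^\top Lu-\operatorname{tr}L)\beta^K\beta^A .$$
Let $r_l^A$ denote the left side of (5), so that $w_l^\top Au=c_{ij,l}(A)-r_l^A$. The total flux in (6) is then $T_A(K,L)-T_L(K,A)$, minus weighted ridge integrals of
$$\sum_{\rm cyc}\beta_{ij}^K\big(\beta_{ij}^Lr_l^A-\beta_{ij}^Ar_l^L\big).$$
Up to a fixed sign, the bracket is twice the signed area of the planar triangle with vertices $(a_i^L,a_i^A)$, $(a_j^L,a_j^A)$, $(a_l^L,a_l^A)$. It is therefore cyclically invariant. Since $\sum_{\rm cyc}\beta_{ij}^K=0$, the sum vanishes. This proves (11).

*An extremal pair.* Fix $\varepsilon>0$. Let $\ell$ be the maximum of $[AK]/([A]+[K]+2\varepsilon)$ over the compact set of commuting symmetric pairs with $\|A\|=\|K\|=1$. We show that $\ell\le c+3/2$, and may assume $\ell\ge c$.

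At a maximiser, put $a=[A]+\varepsilon$, $b=[K]+\varepsilon$ and $x=[AK]=\ell(a+b)$. By symmetry, assume $a\le b$. The definition of $\ell$, applied by homogeneity to the pair $(AK,K)$, gives $[AK^2]\le\ell(x+2b)$. Taking $L=AK$ in (11) and using (10), we obtain
$$x^2\le a\ell(x+2b)+cbx+cab .$$
Since $x^2-a\ell x=\ell bx$, this says $\ell x\le2\ell a+cx+ca$. Now $2\ell a\le x$ and $ca\le x/2$, so $\ell\le c+3/2$. Letting $\varepsilon\to0$ proves (8).

*The path $K_t$.* Put $A=K_t-\tau_tI/2$. Then $\|A\|\le\tau_t/2$, $[A]=[K_t]$, and $K_t^2=A^2+\tau_tK_t-\tau_t^2I/4$. By (8), $[K_t^2]\le(2n+7/2)\tau_t[K_t]$. Since $K_t'=-K_t^2$,
$$\Big|\frac d{dt}M(K_t)\Big|\le2[K_t][K_t^2]\le(4n+7)\tau_tM(K_t).$$
Grönwall's inequality gives (9). □

## C PROOF OF PROPOSITION 5

Put $H=G-I$ and $\eta=\kappa-1$, so that $G_1=G$ and $Q(H)=Q(G)$.

### C.1 Risk along a segment

For almost every $z$, the affine functions $t\mapsto a_i^{G_t}(z)$ take distinct values at $t=0$ and at $t=1$, and no three of them agree at any $t\in[0,1]$. The last assertion holds because each triple tie is an affine subspace of codimension two that moves smoothly with $t$.

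For such $z$, the winner changes exactly when $z$ lies on some $F_{ij}(G_t)$. At each change, the new winner has smaller slope $a^H$ and hence larger intercept $a^I$. Therefore
$$p_{h_I(z)}(z)-p_{h_G(z)}(z)=\sum_{i<j}\ \sum_{t\in(0,1):\,z\in F_{ij}(G_t)}|p_i(z)-p_j(z)| .$$
The map $(t,u)\mapsto s_{ij}+G_t^{-1}u$ on $(0,1)\times\delta^\perp$ has $t$-derivative $-G_t^{-1}K_tu$. Its Jacobian is thus $|\beta^{K_t}|/(|\delta|\det G_t)$.

Since $G_t^{-1}=I-tK_t$, equation (1) gives $a_i^I-a_j^I=-t\beta^{K_t}$ on $F_{ij}(G_t)$. Both $a_i^I$ and $a_j^I$ lie in $[\psi/\kappa_t,\psi]$. By the mean value theorem,
$$c_0t|\beta^{K_t}|e^{-\psi}\le|p_i-p_j|\le c_0t|\beta^{K_t}|e^{-\psi/\kappa_t}.$$
The area formula and $1\le\det G_t\le\kappa_t^n$ now yield
$$c_0\int_0^1t\,\kappa_t^{-n}M_{G_t,1}(K_t)\,dt\ \le\ \mathcal X(G)\ \le\ c_0\int_0^1t\,M_{G_t,1/\kappa_t}(K_t)\,dt.\tag{12}$$

**Upper bound.** Fix $t$. Lemma 7 with $K=K_t$ and $\lambda_0=1$, followed by (9), gives
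$$M_{G_t,1/\kappa_t}(K_t)\le\kappa^{5n+8+D^2/8}M_{I,1}(H).$$
Substitution in (12) proves the upper bound in (3).

**Lower bound.** The remaining claims are trivial if $Q(G)=0$, so assume $Q(G)>0$. Normalise the integrand of (2), with $B=G$, to a probability measure $\mathbb P$ on the Euclidean facets. Under this measure, $\psi=|u|^2/2+|\delta|^2/8$. Lemma 6 for the Euclidean metric and $\lambda=1$ gives
$$\mathbb E|u|^2\le n+1.\tag{13}$$
Lemma 7 with $\lambda_0=\kappa_t$, followed by (9) with $\lambda=\kappa_t$, gives
$$M_{G_t,1}(K_t)\ge\kappa_t^{-(4n+7)}M_{I,\kappa_t}(H)=\kappa_t^{-(4n+7)}M_{I,1}(H)\,\mathbb Ee^{-t\eta\psi}.$$
Using $\kappa_t\le e^{t\eta}$ in (12), we obtain
$$\mathcal X(G)\ge2Q(G)\,\mathbb E\int_0^1t\,e^{-t\eta(5n+7+\psi)}\,dt.\tag{14}$$
By (13), $\mathbb E\psi\le(n+1)/2+D^2/8$. Jensen's inequality proves the lower bound in (3).

### C.2 Long edges

Inequality (14) is weak where $\psi$ is large. The next estimate covers that region when the edge is long.

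**Lemma 9 (Ray estimate).** *If $I\preceq G\preceq2I$, then*
$$\mathcal X(G)\ge\frac{Q(G)}{16e\,(n+2)^2}\ \mathbb E\,\frac{|\delta|^2}{8\psi}.$$

*Proof.* Take $y\in F_{ij}$ with $\beta=a_i^G(y)-a_j^G(y)\ne0$, and order the pair so that $\beta>0$. We integrate the loss along the segment from $\mu_i$ to $y$, which lies in the Bayes cell of $\mu_i$. Translate so that $\mu_i=0$, and write $|x|_G^2=x^\top Gx$. Then $\psi=|y|^2/2$.

*Loss at one point.* For $0<r<1$, put
$$l=h_G(ry),\qquad \phi=\tfrac12|\mu_l|_G^2,\qquad f=\tfrac12(1-r)\phi .$$
Because $y$ is in the cell of $\mu_i$, we have $\mu_l^\top y\le|\mu_l|^2/2$. Hence
$$a_l^I(ry)-a_i^I(ry)\ge\tfrac12(1-r)|\mu_l|^2\ge f.$$
Because $\mu_l$ is $G$-nearest to $ry$, we have $|\mu_l|_G\le2|ry|_G$. Hence $f\le2(1-r)r^2|y|^2\le(1-r^2)|y|^2$, and so $p_i(ry)\ge p_i(y)e^{f/2}$. Together these give
$$p_i(ry)-p_l(ry)\ge p_i(y)e^{f/2}(1-e^{-f})\ge p_i(y)f.\tag{15}$$

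*Loss along the ray.* Substitute $r=1/(1+\theta)$ and put
$$\Gamma(\theta)=\max_l\Big\{\mu_l^\top Gy-\tfrac{1+\theta}2|\mu_l|_G^2\Big\}.$$
The index $h_G(ry)$ attains this maximum. So $\Gamma$ is piecewise affine and nonincreasing, with $-\Gamma'=\phi$ almost everywhere. Taking $l=j$ and using $|\delta|\le2|y|$ gives $\Gamma(\theta)\ge\beta-4\theta|y|^2$. With $\theta_0=1/(n+2)$, we claim that
$$\int_0^{\theta_0}\theta\phi\,d\theta\ge\frac{\theta_0^2\beta^2}{32|y|^2}.\tag{16}$$

If $\Gamma(\theta_0)\ge\beta/2$, then $\beta/2\le\Gamma\le|\mu_l|_G|y|_G$ on $[0,\theta_0]$. Thus $\phi\ge\beta^2/(16|y|^2)$ there, and (16) follows.

Otherwise, $\theta_1=\beta/(8|y|^2)$ is smaller than $\theta_0$. Integration by parts gives
$$\int_0^{\theta_0}\theta\phi\,d\theta=\int_0^{\theta_0}\big(\Gamma(\theta)-\Gamma(\theta_0)\big)d\theta\ge\int_0^{\theta_1}\big(\tfrac\beta2-4\theta|y|^2\big)d\theta=\frac{\beta^2}{32|y|^2},$$
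which also implies (16). Therefore
$$\int_0^1f\,r^{n-1}dr=\frac12\int_0^\infty\frac{\theta\phi}{(1+\theta)^{n+2}}\,d\theta\ge\frac{\theta_0^2\beta^2}{128e\,\psi}.$$

*Summation.* The pyramids with apex $\mu_i$ and base $F_{ij}$, over ordered active pairs, overlap only in null sets. Their volume element is $\frac12|\delta|r^{n-1}dr\,dy$. By (15),
$$\mathcal X(G)\ge\frac{\theta_0^2}{256e}\sum_{i<j}\int_{F_{ij}}\frac{p_i\beta^2}{|\delta|}\,\frac{|\delta|^2}{\psi}\,dy=\frac{\theta_0^2\,Q(G)}{16e}\,\mathbb E\frac{|\delta|^2}{8\psi}.\qquad\square$$

### C.3 The uniform floor

Let $\kappa=2$, so that $\eta=1$. Consider the events
$$E_1=\{\psi\le2(n+1)\},\qquad E_2=\{|\delta|^2/8\ge\psi/2\}.$$
If $|u|^2\le2(n+1)$, at least one of them occurs. By (13) and Markov's inequality, $\mathbb P(E_1)+\mathbb P(E_2)\ge1/2$.

On $E_1$ we have $5n+7+\psi\le7(n+2)$. Also $\int_0^1te^{-\Lambda t}dt\ge0.99/\Lambda^2$ for $\Lambda\ge35$. Thus (14) gives
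$$Q(G)\,\mathbb P(E_1)\le25(n+2)^2\mathcal X(G).$$
Lemma 9 and $32e<87$ give
$$Q(G)\,\mathbb P(E_2)\le87(n+2)^2\mathcal X(G).$$
Adding the two inequalities proves (4). This completes the proofs of Proposition 5 and Theorem 1. □

## D PROOF OF PROPOSITION 2

**A box and its centre.** Let $d=k\ge4$. Take positive $\alpha_a$ with $\alpha_1^2=1/2$ and $\alpha_a^2=1/(2k-2)$ for $a\ge2$. The means are $0$ and the $2^k$ vertices $\varepsilon(\pm\alpha_1,\dots,\pm\alpha_k)$, so $D=2\varepsilon$. Let $B=\operatorname{diag}(b,1,\dots,1)$ with $b>0$ and $b\ne1$.

Among the vertices, both $h_I$ and $h_B$ prefer the vertex $j$ in the orthant of $z$. Active pairs of vertices differ in one coordinate and contribute nothing to $Q(B)$. In the coordinates $z_a=\varepsilon x_a/(2\alpha_a)$,
$$a_0^B-a_j^B=\tfrac{\varepsilon^2}2\Big(\|x\|_1-1+(b-1)\big(|x_1|-\tfrac12\big)\Big).$$
The central cell is therefore
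$$W_b=\Big\{b|x_1|+\sum_{a\ge2}|x_a|\le\tfrac{1+b}2\Big\}.$$
Its volume is $vb^{-1}((1+b)/2)^k$, where $v=\operatorname{vol}W_1$.

As $\varepsilon\to0$, all class densities on these cells converge uniformly to the same constant. The mean value theorem for $\mathcal X$ and the coarea formula for $Q$ give
$$\frac{\mathcal X(B)}{Q(B)}\longrightarrow\frac{2J_b}{(b-1)^2\,kv\,\zeta},\qquad J_b=\int_{W_b\triangle W_1}\big|1-\|x\|_1\big|\,dx .$$
Here $\zeta$ is the mean of $(|x_1|-1/2)^2$ on $\partial W_1$. The mean of $|x_1|$ there is $1/k\le1/4$, so $1/16\le\zeta\le1/4$.

For (i), take $b=1/2$, so that $\|BP\|=1$. On $W_{1/2}$ we have $\|x\|_1\le3/2$. Hence
$$J_{1/2}\le\int_{W_1}(1-\|x\|_1)\,dx+\tfrac12\operatorname{vol}W_{1/2}=\frac v{k+1}+\Big(\frac34\Big)^kv\le\frac{3v}k .$$
The limiting ratio is positive and at most $384/k^2$. A sufficiently small $\varepsilon$ proves (i).

For (ii), take $b=2$. Restricting the integral to $\|x\|_1>5/4$ gives
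$$J_2\ge\tfrac v4\big(\tfrac12(3/2)^k-(5/4)^k\big).$$
The limiting ratio is at least $\big((3/2)^k-2(5/4)^k\big)/k$, which proves (ii).

**Two distant classes.** For (iii), take two means in the plane with $\delta=D(1,1)/\sqrt2$, and let $B=\operatorname{diag}(2,1)$. The squared cosine of the angle between $\delta$ and $B\delta$ is $9/10$. With $\Phi$ the standard normal distribution function,
$$\mathcal X(B)=\Phi\Big(-\tfrac D2\sqrt{\tfrac9{10}}\Big)-\Phi\Big(-\tfrac D2\Big),\qquad Q(B)=\frac{D\,e^{-D^2/8}}{16\sqrt{2\pi}} .$$
Gaussian tail asymptotics give $\log(\mathcal X(B)/Q(B))\sim D^2/80$. □
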